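\documentclass[a4paper,12pt]{article}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{\bf On the level of the optimal dividend barrier for a two-sided L\'evy risk process with log-convex downward jump density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} \ We determine the optimal barrier in de Finetti's dividend problem for a non-monotone L\'evy risk process whose downward jumps have a log-convex L\'evy density and whose upward jumps are subject only to a first moment condition. The barrier is the unique level at which an explicit positive kernel, built from the two Wiener--Hopf factors, has spectral radius one; it is zero if there is no such level. The value of every positive barrier is obtained from the same kernel. When the L\'evy density is completely monotone on both sides, we obtain a variational formula for the optimal barrier: it is the Brownian formula with random Lundberg roots and an entropy correction. We show that the level proposed by Yuen and Yin (2011) [Mathematical and Computer Modelling 53, 1700--1707], whenever it is defined and positive, is strictly too high unless there are no upward jumps. For completely monotone downward jumps and positive mean, we also find the asymptotics of the optimal barrier as the discount rate tends to zero, under a Cram\'er condition and for regularly varying densities of index below $-2$.

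\medskip
\noindent{\bf Keywords}\; L\'evy processes $\cdot$ Optimal dividend problem $\cdot$ Two-sided jumps $\cdot$ Wiener--Hopf factorization $\cdot$ Spectral radius $\cdot$ Complete monotonicity

\section{The model and problem setting}

The surplus of a company before dividends is modelled by a L\'evy process $X=\{X_t:t\ge0\}$ with triplet $(a,\sigma^2,\Pi)$ and its usual augmented filtration. We write $P_x$ and $E_x$ when $X_0=x$, and omit the subscript when $x=0$. The running supremum and infimum are $\overline X_t$ and $\underline X_t$. The exponent $\Psi$ is defined by $Ee^{\theta X_t}=e^{t\Psi(\theta)}$ wherever this expectation exists, and the generator is
$$\Gamma f(x)=\frac{\sigma^2}{2}f''(x)+af'(x)+\int\big[f(x+y)-f(x)-f'(x)y\ind_{\{|y|<1\}}\big]\Pi(dy).$$
The following assumption is in force throughout the paper.

\medskip
\noindent{\bf (A)} \ {\it Neither $X$ nor $-X$ is a subordinator, $\int_1^\infty y\,\Pi(dy)<\infty$, and $\Pi(dy)=\pi_2(-y)dy$ on $(-\infty,0)$, where $\pi_2$ is log-convex on $(0,\infty)$ or identically zero.}

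\medskip
\noindent If $\Pi$ has a density on $(0,\infty)$, we call it $\pi_1$. A completely monotone $\pi_2$, the zero function included, satisfies the last part of (A).

A dividend strategy $\xi$ is an adapted, right-continuous, non-decreasing process $L^\xi$ with $L^\xi_{0-}=0$ and $\Delta L^\xi_t\le(X_t-L^\xi_{t-})^+$. The controlled surplus is $U^\xi=X-L^\xi$, and ruin occurs at $\tau^\xi=\inf\{t\ge0:U^\xi_t<0\}$. Given a discount rate $\delta>0$, put
$$V_\xi(x)=E_x\int_{[0,\tau^\xi]}e^{-\delta t}dL^\xi_t,\qquad V_*(x)=\sup_\xi V_\xi(x),\qquad x\ge0.$$
A strategy is optimal if $V_\xi=V_*$ on $[0,\infty)$. The barrier strategy at $b\ge0$ is $L_t^b=(\overline X_t-b)^+$; its surplus, ruin time and value are denoted by $U^b$, $\tau^b$ and $V_b$.

The problem was posed by de Finetti (1957). In the compound Poisson model the optimum is a band strategy and need not be a barrier (Gerber (1969), Azcue and Muler (2005)). Explicit solutions are known when the jumps go in one direction. For Brownian motion with drift, let $r$ and $-s$ be the positive and negative roots of $\Psi=\delta$. The optimal barrier is then
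\begin{equation}
b^*=\Big(\frac{2\log(s/r)}{r+s}\Big)^+; \label{bm}
\end{equation}
see Asmussen and Taksar (1997). For spectrally negative processes, Avram et al.\ (2007) showed that the best barrier minimizes the derivative of the scale function. This barrier is optimal among all strategies if the L\'evy density is completely monotone (Loeffen (2008)) or log-convex (Kyprianou et al.\ (2010)), or if the L\'evy tail is log-convex (Loeffen and Renaud (2010)). Bayraktar et al.\ (2013) solved the spectrally positive case, again through the scale function.

With jumps in both directions this tool is missing. Barrier values have been computed for special jump laws (Bo et al.\ (2012)), and Noba (2021) treated the variant in which capital injections prevent ruin. Yuen and Yin (2011) proposed to replace the scale function by a positive solution $h$ of $\Gamma h=\delta h$ on the half-line. For completely monotone $\pi_1$ and $\pi_2$, they stated that $V_b=h/h'(b)$ on $[0,b]$ and that the minimizer $b_h$ of $h'$ is the optimal barrier. They conjectured that a barrier remains optimal for log-convex $\pi_2$ and arbitrary upward jumps, and Yin et al.\ (2015) extended the argument in this direction using the same formula. However, $\Gamma f(x)$ for $x<b$ depends on the values of $f$ above $b$ when there are upward jumps. Continuing $h/h'(b)$ linearly above $b$ therefore changes the equation below $b$, and the argument does not locate the barrier.

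Our purpose is to find the correct level. We construct a positive kernel $K$ from the Wiener--Hopf factors and prove that, under (A), the optimal barrier is the level $b$ at which the restriction of $K$ to $(b,\infty)$ has spectral radius one, or zero if there is no such level (Theorem 4.1). The proof includes the optimality of this barrier among all strategies. If $\pi_1$ and $\pi_2$ are both completely monotone, the criterion becomes a direct extension of (\ref{bm}):
$$b^*=\sup_f\Big(\frac{2\langle\log(s/r)\rangle_f-D(f)}{\langle r+s\rangle_f}\Big)^+ .$$
Here $f$ ranges over joint laws for the exponential rates $r,s$ in the two factors, and $D(f)$ is a sum of two relative entropies (Theorem 4.2). We then show that $b^*<b_h$ whenever $b_h>0$ and upward jumps are present (Theorem 4.3). Lastly, for completely monotone $\pi_2$ and positive mean, we find the behaviour of $b^*$ as $\delta\downarrow0$ in a light-tailed and a heavy-tailed regime (Theorem 4.4).

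Reducing a problem on an interval to the composition of two half-line operators is an old idea. It was used for exit problems by Rogozin (1972) and Kuznetsov et al.\ (2012), and it underlies the Toeplitz determinant formula of Borodin and Okounkov (2000). What we add is that two differentiations turn the free boundary condition into an eigenvalue equation for a positive operator.

Section 2 constructs the kernel, and Section 3 uses it to value a barrier strategy. The main results are stated and proved in Section 4. Section 5 contains examples and a closing remark.

\section{Two lemmas on the Wiener--Hopf factors}

The symbols $\ee_q,\ee'_q$ denote exponential variables of rate $q$, independent of each other and of everything else. Let $S$ and $I$ be independent variables distributed as $\overline X_{\ee_\delta}$ and $-\underline X_{\ee_\delta}$ under $P$, and put
$$\phi_+(\theta)=Ee^{-\theta S},\qquad \phi_-(\theta)=Ee^{-\theta I}.$$
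By (A), both variables are unbounded and $ES<\infty$. Each is smaller than any given positive number with positive probability.

We use the following form of the Wiener--Hopf factorization (Bertoin (1996, Chapter VI), Sato (1999, Section 45)). The pair $(X_{\ee_\delta}-\underline X_{\ee_\delta},-\underline X_{\ee_\delta})$ has the law of $(S,I)$, and so does $(\overline X_{\ee_\delta},\overline X_{\ee_\delta}-X_{\ee_\delta})$. In particular,
\begin{equation}
(\delta-\Psi(\theta))\,\phi_+(-\theta)\,\phi_-(\theta)=\delta,\qquad \mathrm{Re}\,\theta=0. \label{wh}
\end{equation}
Moreover,
\begin{equation}
\frac1{\phi_-(\theta)}=1+\gamma\theta+\int_0^\infty(1-e^{-\theta y})\nu(dy), \label{ladder}
\end{equation}
where $\gamma\ge0$ and $\nu$ are the drift and L\'evy measure of a subordinator. A similar formula holds for $1/\phi_+$. We write $\bar\nu(y)=\nu((y,\infty))$.

The first lemma collects known facts. Part (i) is Vigon's (2002) equation for the killed process, and part (iii) is a one-sided form of a theorem of Rogers (1983). Yin et al.\ (2015) gave undiscounted analogues of (ii) and (iii).

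\begin{lemma}\label{lem-wh}
{\rm(i)} The measure $\nu$ has the density $\nu(y)=\delta^{-1}E\pi_2(y+S)$.

\noindent{\rm(ii)} On $(0,\infty)$, the law of $I$ has a decreasing and strictly convex density $p$.

\noindent{\rm(iii)} If $\pi_2$ is completely monotone, then $P(I>x)=\int e^{-sx}H_-(ds)$, $x\ge0$, for a finite measure $H_-$ on $(0,\infty)$. If $\pi_1$ exists and is completely monotone, then likewise $P(S>x)=\int e^{-rx}H_+(dr)$.
\end{lemma}

\noindent{\bf Proof.} \ (i) By (\ref{wh}), (\ref{ladder}) and Fourier inversion, every $f\in C_c^\infty(\mathbb R)$ satisfies
$$\delta\Big[f(0)+\gamma f'(0)+\int(f(0)-f(-y))\nu(dy)\Big]=E\big[(\delta-\Gamma)f(S)\big].$$
If $f$ is supported in $(-\infty,0)$, this reads $\delta\int f(-y)\nu(dy)=\int_0^\infty f(-y)E\pi_2(y+S)dy$.

(ii) If $\pi_2=0$, then $\nu=0$ and $I$ is exponential. Otherwise $\pi_2$ is log-convex and integrable at infinity, hence decreasing. By (i) and H\"older's inequality, the density $\nu(y)$ is decreasing and log-convex. Integration by parts gives
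$$\frac{\theta}{\phi_-(\theta)}=\theta+\gamma\theta^2+\int_0^\infty(e^{-\theta y}-1+\theta y)\,(-\nu'(y))\,dy .$$
This is the exponent of a spectrally negative process with L\'evy tail $\nu(y)$, the parent process of Hubalek and Kyprianou (2011). Its $0$-scale function has Laplace transform $\phi_-(\theta)/\theta$, and so equals $P(I\le x)$. Loeffen and Renaud (2010, Theorem 1.2) proved that the scale functions of a spectrally negative process with log-convex L\'evy tail have log-convex derivatives on $(0,\infty)$. Thus $p$ exists and is log-convex. Since $p$ is integrable, $\log p$ is strictly decreasing, and $p$ is strictly convex.

(iii) By (i), $\nu(y)$ is completely monotone, so $1/\phi_-$ is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function (Schilling et al.\ (2012, Theorem 7.3)). As $\phi_-(0)=1$, this means that $\phi_-(\theta)=P(I=0)+\int s(s+\theta)^{-1}H_-(ds)$. The same argument applies to $-X$. \hfill$\Box$

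\medskip
Define $J(x)=0$ for $x<0$ and
$$J(x)=\gamma+\int_0^x(1+\bar\nu(y))dy,\qquad x\ge0 .$$
This function is concave on $[0,\infty)$, and $J(x)\ge x$. By (\ref{ladder}) and uniqueness of Laplace transforms,
\begin{equation}
\int_0^\infty e^{-\theta x}J(x)dx=\frac1{\theta^2\phi_-(\theta)},\qquad EJ(x-I)=x^+ . \label{J}
\end{equation}
Let $T_w=\inf\{t:X_t>w\}$. For $y\ge0$, define a measure on $[0,\infty)$ by averaging the discounted overshoot laws:
$$m_y(dz)=\int_y^\infty J(w-y)\,E\big[e^{-\delta T_w};\,X_{T_w}-w\in dz\big]\,dw .$$
For Borel $f\ge0$, the strong Markov property gives $E[f(S-w);S>w]=E[e^{-\delta T_w}f(X_{T_w}-w+S)]$, where $S$ is independent of $X$ on the right. Hence
\begin{equation}
\int Ef(z+S)\,m_y(dz)=\int_0^\infty f(u)\,EJ(S-y-u)\,du . \label{m}
\end{equation}
Taking $f$ exponential shows that $m_y$ is determined by the two factors. Let $p''$ be the second derivative of $p$, regarded as a measure. Our kernel is
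\begin{equation}
K(y,B)=\int p''(B+z)\,m_y(dz),\qquad B\subset(0,\infty). \label{K}
\end{equation}

For $b>0$, let $M_b$ be the space of finite signed measures on $[b,\infty)$ with the total variation norm, and let $\varepsilon_b$ be the unit mass at $b$. Write $K\lambda=\int K(y,\cdot)\lambda(dy)$, and let $K_b\lambda$ be the restriction of $K\lambda$ to $(b,\infty)$. Finally, let $\Lambda(b)$ be the spectral radius of $K_b$ on $M_b$. Since $K(y,\cdot)$ decreases in $y$, we have $\|K_b^n\|=\|K_b^n\varepsilon_b\|$, so that
\begin{equation}
\Lambda(b)=\lim_{n\to\infty}\Big(\int_{(b,\infty)^n}K(b,dx_1)K(x_1,dx_2)\cdots K(x_{n-1},dx_n)\Big)^{1/n}. \label{Lambda}
\end{equation}

\begin{lemma}\label{lem-K}
{\rm(i)} The function $A_y(x)=\int p(x+z)m_y(dz)$ is finite for $x>0$, and $A_y''=K(y,\cdot)$. This measure is finite on $[b,\infty)$ for each $b>0$, charges every open interval of $(0,\infty)$, and has no atoms.

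\noindent{\rm(ii)} The operator $K_b$ is compact. The function $\Lambda$ is continuous and non-increasing on $(0,\infty)$, and tends to zero at infinity.
\end{lemma}

\noindent{\bf Proof.} \ (i) Choose $c$ with $P(S\le c)\ge1/2$. Taking $f=\ind_{[z,z+1+c]}$ in (\ref{m}) gives $m_y([z,z+1])\le2(1+c)EJ(S)<\infty$. Since $\sum_np(x+n)<\infty$, the function $A_y$ is finite. It is non-negative, decreasing and convex, so $A_y'(\infty)=0$ and $A_y''$ is finite on $[b,\infty)$. Fubini's theorem gives $A_y''=K(y,\cdot)$. This measure charges every open interval because $p''$ does and $m_y\ne0$.

It remains to exclude atoms. If $S$ has an atom, then (\ref{m}) shows that $m_y$ is absolutely continuous, and (\ref{K}) has no atoms. Suppose that $S$ has no atoms. We show that $p''$ then has none. By Lemma \ref{lem-wh}(i), the density $\nu(y)$ is $C^1$, so $j=(1+\bar\nu)\ind_{(0,\infty)}$ is $C^2$ on $(0,\infty)$. By (\ref{J}), the convolution of $\gamma\varepsilon_0+j(x)dx$ with the law of $I$ is Lebesgue measure on $[0,\infty)$.

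Fix $x_0>0$ and a smooth function $\chi$ which vanishes below $x_0/3$ and equals one above $x_0/2$. Near $x_0$, the part $(1-\chi(x))P(I\in dx)$ contributes a $C^2$ function to this convolution. Hence, with $N=(\chi p)''$, the measure $\gamma N+(j*N)(x)dx$ has a continuous density near $x_0$. Note that $N=p''\ge0$ on $(x_0/2,\infty)$. If $N(\{x_0\})>0$, then absolute continuity forces $\gamma=0$, and boundedness of the density forces $j(0+)<\infty$. But then $j*N$ jumps by $j(0+)N(\{x_0\})>0$ at $x_0$, a contradiction.

(ii) Fix $b_0>0$ and put $\beta(w)=E[e^{-\delta T_w}p''([b_0+X_{T_w}-w,\infty))]$. By (i), $\int_0^\infty J(w)\beta(w)dw<\infty$. On $[b_0,\infty)$ we have
$$\|K(y,\cdot)-K(y',\cdot)\|\le\int_0^\infty|J(w-y)-J(w-y')|\beta(w)dw .$$
By dominated convergence, $y\mapsto K(y,\cdot)$ is continuous in $M_{b_0}$ and vanishes at infinity. Its range is therefore relatively compact, and so is the absolutely convex hull of the range. Thus $K_b$ is compact on $M_{b_0}$ for all $b\ge b_0$. Its spectral radius there is $\Lambda(b)$, since it maps into $M_b$.

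For $b_0\le b<b'$ we have $\|K_b-K_{b'}\|\le K(b_0,(b,b'])$ and $\|K_b\|\le K(b_0,(b,\infty))$. By (i), $K_b$ is norm continuous in $b$ and tends to zero. The spectral radius is continuous on the compact operators (Newburgh (1951)), so $\Lambda$ is continuous. Monotonicity follows from (\ref{Lambda}). \hfill$\Box$

\section{Barrier strategy}

We look for $V_b$ among the potentials of $X$ killed at $\tau=\inf\{t\ge0:X_t<0\}$. For $\lambda\in M_b$, put $g_\lambda(x)=\int J(x-y)\lambda(dy)$ and
\begin{equation}
v_\lambda(x)=E_x\int_0^\tau\delta e^{-\delta t}g_\lambda(X_t)dt=E\big[g_\lambda(x+S-I);\,I\le x\big]. \label{v}
\end{equation}
The second equality follows from the factorization. Both $g_\lambda$ and $v_\lambda$ are right-continuous, vanish on $(-\infty,0)$, and are bounded by a multiple of $1+x^+$.

Let $x>0$. By (\ref{J}) and (\ref{m}),
\begin{align*}
E[J(x+S-I-y);I\le x]&=E(x+S-y)^+-\int_0^\infty p(x+u)EJ(S-y-u)du\\
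&=E\big[(x+S-y)^+-A_y(x+S)\big].
\end{align*}
Thus, with $u_\lambda(x)=\int[(x-y)^+-A_y(x)]\lambda(dy)$, we have on $(0,\infty)$
\begin{equation}
v_\lambda(x)=Eu_\lambda(x+S),\qquad u_\lambda''=\lambda-K\lambda,\qquad u_\lambda'(\infty)=\lambda([b,\infty)). \label{key}
\end{equation}
This identity explains the choice of $K$.

\begin{theorem}\label{thm-Vb}
Assume {\rm(A)} and let $b>0$. There is exactly one $\lambda_b\in M_b$ such that
\begin{equation}
\lambda_b=K\lambda_b\ \text{ on }(b,\infty),\qquad\lambda_b([b,\infty))=1, \label{lb}
\end{equation}
and $V_b=v_{\lambda_b}$ on $[0,\infty)$. If $\Lambda(b)\le1$, then $\lambda_b$ is a probability measure. It is proportional to $\sum_{n\ge0}K_b^n\varepsilon_b$ if $\Lambda(b)<1$, and it satisfies $\lambda_b=K_b\lambda_b$ if $\Lambda(b)=1$.
\end{theorem}

\noindent{\bf Proof.} \ Let $\lambda\in M_b$ satisfy $\lambda=K\lambda$ on $(b,\infty)$. Put $k=\lambda([b,\infty))$, $g=g_\lambda$ and $v=v_\lambda$. By (\ref{key}), $v$ is affine with slope $k$ on $[b,\infty)$. We first prove that $v=kV_b$.

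Take a smooth probability density $\chi$ with compact support in $(0,1)$. Set $v_n(x)=\int v(x+z/n)\chi(z)dz$, and define $g_n$ in the same way. Then $v_n\to v$ and $g_n\to g$ pointwise. The function $v_n$ is smooth with bounded first and second derivatives, and $\Gamma v_n$ is continuous with at most linear growth. For $x>0$ and $c\ge0$, the process $X+c$ is not ruined before $\tau$, so
$$v(x+c)=E_x\Big[\int_0^{t\wedge\tau}\delta e^{-\delta u}g(X_u+c)du+e^{-\delta(t\wedge\tau)}v(X_{t\wedge\tau}+c)\Big].$$
Average over $c=z/n$, compare with Dynkin's formula for $v_n$, divide by $t$ and let $t\downarrow0$. This gives
\begin{equation}
(\delta-\Gamma)v_n=\delta g_n\quad\text{on }(0,\infty), \label{eqn}
\end{equation}
and the equation extends to $0$ by continuity.

Let $\xi$ be any strategy, and drop the superscript from $U^\xi$ and $L^\xi$. For $x,c\ge0$, It\^o's formula and (\ref{eqn}) yield
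\begin{align}
v_n(x+c)=E_x\Big[&\int_0^{\tau^\xi}\delta e^{-\delta t}g_n(U_t+c)dt+\int_{[0,\tau^\xi]}e^{-\delta t}\int_0^1v_n'(U_t+c+z\Delta L_t)dz\,dL_t\notag\\
&+e^{-\delta\tau^\xi}v_n(U_{\tau^\xi}+c)\ind_{\{\tau^\xi<\infty\}}\Big]. \label{ito}
\end{align}
Indeed, $U_t\le\overline X_t$ and $L_t\le\overline X_t$ up to ruin. All terms in It\^o's formula other than the local martingale are therefore bounded by a multiple of the integrable variable $1+\int_0^\infty e^{-\delta t}\overline X_tdt$. So the local martingale is a uniformly integrable martingale, and we may let $t\to\infty$, using $e^{-\delta t}\overline X_t\to0$.

Now take $c=0$ and the barrier strategy at $b$. The middle term of (\ref{ito}) has expectation $kV_b(x)$. As $n\to\infty$, the expectation of the first term tends to
$$\gamma\lambda(\{b\})\,E_x\int_0^{\tau^b}\delta e^{-\delta t}\ind_{\{U^b_t=b\}}dt .$$
Since $U_t^b=b$ implies $X_t=\overline X_t$, the last expectation is at most $P(I=0)$. By (\ref{ladder}), $P(I=0)=0$ when $\gamma>0$. So this limit vanishes.

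The expectation of the third term tends to $v(0)E_x[e^{-\delta\tau^b};U^b_{\tau^b}=0]$. If $P(I=0)=0$, then $v(0)=0$. Otherwise $0$ is irregular for $(-\infty,0)$ by Blumenthal's zero-one law. As $U^b$ moves like $X$ below $b$, the strong Markov property then gives $U^b_{\tau^b}<0$ almost surely on $\{\tau^b<\infty\}$. This limit also vanishes, and $v=kV_b$.

If $k=0$, then $v=0$, so $g=0$ by (\ref{eqn}). By (\ref{J}), $\int(x-y)^+\lambda(dy)=Eg(x-I)=0$ for all $x$, and $\lambda=0$. This proves uniqueness, and shows that any non-zero solution $\lambda$ can be normalized. A non-zero solution exists by the Fredholm alternative: take $(1-K_b)^{-1}\varepsilon_b$ if $1-K_b$ is invertible, and an element of its kernel otherwise.

If $\Lambda(b)<1$, the inverse is the Neumann series. If $\Lambda(b)=1$, we apply the theorem of Krein and Rutman (1948): a compact positive operator on a Banach lattice, with non-zero spectral radius, has a non-negative eigenvector whose eigenvalue is that radius. \hfill$\Box$

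\section{Main results and proofs}

The first theorem identifies the optimal barrier.

\begin{theorem}\label{thm-main}
Assume {\rm(A)}. The equation $\Lambda(b)=1$ has at most one root in $(0,\infty)$. Let $b^*$ be this root, and let $b^*=0$ if there is none. Then the barrier strategy at $b^*$ is optimal, and no other barrier strategy is optimal.

If $b^*>0$, then $V_*=v_\lambda$, where $\lambda$ is the unique probability measure with $K_{b^*}\lambda=\lambda$; moreover $V_*$ is concave, and strictly so on $(0,b^*)$. In all cases, $b\mapsto V_b(x)$ is strictly decreasing on $[b^*,\infty)$ for each $x>0$.
\end{theorem}

Suppose next that $\pi_1$ and $\pi_2$ are completely monotone, and let $H_\pm$ be as in Lemma \ref{lem-wh}. For $r,s>0$, put
$$q_-(r,s)=\frac{s}{(r+s)\phi_-(r)},\qquad q_+(r,s)=\frac{r}{(r+s)\phi_+(s)}.$$
Both $q_-(r,s)H_-(ds)$ and $q_+(r,s)H_+(dr)$ have mass at most one. Let $\mathcal D$ be the set of bounded probability densities $f$ with respect to $H_+\otimes H_-$ that have compact support in $(0,\infty)^2$. Write $f_+(r)$ and $f_-(s)$ for the marginal densities and $\langle\cdot\rangle_f$ for the mean under $f$. Set
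$$D(f)=\Big\langle\log\frac{f}{f_+q_-}\Big\rangle_f+\Big\langle\log\frac{f}{f_-q_+}\Big\rangle_f\in[0,\infty).$$
For $r>0$, we also define
$$h_r(x)=\frac{E[e^{r(x-I)};I\le x]}{\phi_-(r)}.$$

\begin{theorem}\label{thm-cm}
Assume {\rm(A)}, and let $\pi_1$ and $\pi_2$ be completely monotone. Then $\Lambda(b)$ is the squared norm of the integral operator from $L^2(H_-)$ to $L^2(H_+)$ with kernel
$$c_b(r,s)=\frac sr\,e^{-b(r+s)/2}\sqrt{q_-(r,s)q_+(r,s)},$$
and
\begin{equation}
b^*=\sup_{f\in\mathcal D}\Big(\frac{2\langle\log(s/r)\rangle_f-D(f)}{\langle r+s\rangle_f}\Big)^+ . \label{var}
\end{equation}
Furthermore, for $0\le x<b$,
\begin{equation}
V_b(x)=\int\frac{h_r(x)}{r}\Big(\int e^{-ry}\lambda_b(dy)\Big)H_+(dr). \label{mix}
\end{equation}
\end{theorem}

For the third theorem, suppose that $\Psi(\rho)=\delta$ for some $\rho>0$. Let $\tilde\psi$ be the ruin probability under the measure $\tilde P$ with density process $e^{\rho X_t-\delta t}$. The function used by Yuen and Yin (2011) is $h(x)=e^{\rho x}(1-\tilde\psi(x))$, and their barrier $b_h$ is the point of $[0,\infty)$ at which $h'$ is smallest. We shall see that $h=h_\rho$, so it is only one of the functions mixed in (\ref{mix}).

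\begin{theorem}\label{thm-yy}
Assume {\rm(A)}, and let $\Psi(\rho)=\delta$ for some $\rho>0$. Then $b^*\le b_h$, with equality if and only if $b_h=0$ or $\Pi((0,\infty))=0$. In every other case $V_{b_h}(x)<V_*(x)$ for all $x>0$.
\end{theorem}

Thus Theorem 4.2 of Yuen and Yin (2011) and Theorems 6.3 and 6.4 of Yin et al.\ (2015), numbered as in the arXiv versions, do not hold as stated. They become correct when $b_h$ is replaced by $b^*$.

The last theorem concerns small discount rates. Let $\psi(x)=P_x(\tau<\infty)$.

\begin{theorem}\label{thm-asy}
Assume {\rm(A)}. Let $\pi_2$ be completely monotone and $\mu=EX_1>0$, and let $\delta\downarrow0$.

\noindent{\rm(i)} If $\Psi(-R)=0$ and $\Psi(-R')<\infty$ for some $R'>R>0$, then
$$b^*=\frac1R\log\frac{\mu\,|\Psi'(-R)|\,R^2C^2}{\delta^2}+o(1),$$
where $C=\lim_{x\to\infty}e^{Rx}\psi(x)>0$ is Cram\'er's constant.

\noindent{\rm(ii)} If $\pi_2$ is regularly varying at infinity with index $-1-\alpha$, where $\alpha>1$, then
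$$\pi_2(b^*)\sim\delta^2/\mu .$$
\end{theorem}

In case (ii), the upward jumps and the Gaussian part affect the leading term only through the mean.

The proofs use two further lemmas.

\begin{lemma}\label{lem-ver} {\rm(Verification lemma)} Let $b>0$ and $\Lambda(b)\le1$.

\noindent{\rm(i)} $V_*(x)\le x+V_b(b)$ for all $x\ge0$.

\noindent{\rm(ii)} $V_{b'}(x)<V_b(x)$ for all $b'>b$ and $x>0$.

\noindent{\rm(iii)} If $V_b$ is concave on $(0,\infty)$, then $V_b=V_*$.
\end{lemma}

\noindent{\bf Proof.} \ Use (\ref{ito}) with $\lambda=\lambda_b$. By Theorem \ref{thm-Vb}, $g_n\ge0$ and $v_n\ge0$, and $v_n'=1$ on $[b,\infty)$. Also $U_t\ge0$ for $dL_t$-almost every $t\in[0,\tau^\xi]$. Taking $c=b$ gives $v_n(x+b)\ge V_\xi(x)$, and (i) follows as $n\to\infty$. Under the hypothesis of (iii), $v_n'\ge1$ on $[0,\infty)$, and taking $c=0$ gives $V_b\ge V_\xi$.

For (ii), take $c=0$ and the barrier at $b'$. In the limit,
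$$V_b(x)\ge V_{b'}(x)+E_x\int_0^{\tau^{b'}}\delta e^{-\delta t}g(U_t^{b'})dt .$$
By (\ref{lb}) and Lemma \ref{lem-K}, $\lambda_b$ charges every open subinterval of $(b,\infty)$, so $g>0$ there. Since $P(I\le x,\ x+S-I>b)>0$, the process $X$ enters $(b,\infty)$ before $\tau$ with positive probability. On this event $U^{b'}$ enters $(b,b']$ before its ruin, and by right-continuity it stays there for a positive time. So the last expectation is positive. \hfill$\Box$

\begin{lemma}\label{lem-sym}
Let $\pi_2$ be completely monotone and $b>0$. Put
$$\omega_b(ds)=\frac{se^{-bs}}{\phi_+(s)}H_-(ds),\qquad k_b(s,t)=EJ(S-b-\ee_s-\ee_t').$$
Then $\Lambda(b)$ is the norm of the self-adjoint operator with kernel $k_b$ on $L^2(\omega_b)$. For every $s_0>0$,
\begin{equation}
(ES-b-2/s_0)\,\omega_b([s_0,\infty))\le\Lambda(b)\le J(ES)\,\omega_b((0,\infty)). \label{bounds}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} \ The measure $\omega_b$ is finite because $1/\phi_+$ grows at most linearly. By (\ref{m}),
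$$\int e^{-sz}m_y(dz)=\frac{EJ(S-y-\ee_s)}{s\phi_+(s)}.$$
Since $p''(x)=\int s^3e^{-sx}H_-(ds)$, we get
$$K(y,dx)=\Big(\int se^{-s(x-b)}EJ(S-y-\ee_s)\,\omega_b(ds)\Big)dx,\qquad x>b .$$
Hence $K_b=\mathcal A\mathcal B$, where the bounded operators $\mathcal B:M_b\to L^2(\omega_b)$ and $\mathcal A:L^2(\omega_b)\to M_b$ are
$$\mathcal B\lambda(s)=\int EJ(S-y-\ee_s)\lambda(dy),\qquad\mathcal Af=\int f(s)P(b+\ee_s\in\cdot\,)\,\omega_b(ds).$$
The operator $\mathcal B\mathcal A$ has the same spectral radius as $\mathcal A\mathcal B$, and its kernel is $k_b$. This kernel is symmetric, so the spectral radius equals the norm.

The upper bound follows from $0\le k_b\le EJ(S)\le J(ES)$. For the lower bound, use the test function $\ind_{[s_0,\infty)}$ and the inequality $J(x)\ge x$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm-main}.} \ Suppose that $\Lambda(b)=1$, and let $\lambda=\lambda_b$. Then $\lambda=K_b\lambda$, so (\ref{key}) gives
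$$u_\lambda''=-\ind_{(0,b]}K\lambda .$$
By Lemma \ref{lem-K}, $u_\lambda$ is concave, and strictly so on $(0,b)$. Since $S$ takes arbitrarily small values, $V_b(x)=Eu_\lambda(x+S)$ has the same two properties. Lemma \ref{lem-ver}(iii) gives $V_b=V_*$. Thus $V_*$ is strictly concave on $(0,b)$ and affine on $[b,\infty)$. This determines $b$, so there is at most one root. It also shows that no lower barrier $b'$ is optimal, because $V_{b'}$ is affine on $[b',\infty)$. Uniqueness of $\lambda$ follows from Theorem \ref{thm-Vb}.

Lemma \ref{lem-K}(ii) now implies that
\begin{equation}
\Lambda>1\ \text{ on }(0,b^*),\qquad\Lambda<1\ \text{ on }(b^*,\infty). \label{sign}
\end{equation}
Suppose that $b^*=0$. By Lemma \ref{lem-ver}(i), $V_*(x)\le x+V_b(b)$ for all $b>0$. Here
$$V_b(b)=E\int_{[0,\zeta_b]}e^{-\delta t}d\overline X_t,\qquad\zeta_b=\inf\{t\ge0:\overline X_t-X_t>b\}.$$
As $b\downarrow0$ we have $\zeta_b\downarrow\zeta_0$, and dominated convergence gives $V_b(b)\to V_0(0)$. Hence $V_*(x)\le x+V_0(0)=V_0(x)$.

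In both cases, if $b^*<b<b'$ and $x>0$, then $V_{b'}(x)<V_b(x)\le V_{b^*}(x)$ by (\ref{sign}) and Lemma \ref{lem-ver}(ii). This proves the remaining claims. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm-cm}.} \ By (\ref{J}) and Lemma \ref{lem-wh}(iii),
\begin{equation}
EJ(S-z)=\int\frac{e^{-rz}}{r\phi_-(r)}H_+(dr),\qquad z>0. \label{EJ}
\end{equation}
Inserting this in (\ref{v}) with $z=y-x+I$ gives (\ref{mix}). With $z=b+\ee_s+\ee_t'$ it gives
$$k_b(s,t)=\int\frac{s}{r+s}\,\frac{t}{r+t}\,\frac{e^{-rb}}{r\phi_-(r)}H_+(dr).$$
Let $w(s)=se^{-bs}/\phi_+(s)$. Then $\sqrt{w(s)w(t)}\,k_b(s,t)=\int c_b(r,s)c_b(r,t)H_+(dr)$. Multiplication by $\sqrt w$ is a unitary map from $L^2(\omega_b)$ onto $L^2(H_-)$. By Lemma \ref{lem-sym}, $\Lambda(b)$ is therefore the squared norm of the operator with kernel $c_b$.

We next prove a formula of Donsker--Varadhan (1975) type for this norm. For $f\in\mathcal D$, put
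$$\Theta_b(f)=2\langle\log(s/r)\rangle_f-b\langle r+s\rangle_f-D(f)=2\Big\langle\log\frac{c_b\sqrt{f_+f_-}}{f}\Big\rangle_f .$$
The functions $\sqrt{f_\pm}$ are unit vectors in $L^2(H_\pm)$, so Jensen's inequality gives $\Theta_b(f)\le\log\Lambda(b)$. Conversely, let $G_\pm\ge0$ be bounded unit vectors in $L^2(H_\pm)$ with compact support. Put
$$Z=\iint c_b(r,s)G_+(r)G_-(s)H_+(dr)H_-(ds),\qquad f=c_bG_+G_-/Z .$$
Then $f\in\mathcal D$, and since relative entropy is non-negative,
$$\Theta_b(f)=2\log Z+\int f_+\log\frac{f_+}{G_+^2}\,dH_++\int f_-\log\frac{f_-}{G_-^2}\,dH_-\ge2\log Z .$$
As $c_b>0$, the supremum of $Z$ over such pairs is $\sqrt{\Lambda(b)}$. Hence $\log\Lambda(b)=\sup_f\Theta_b(f)$. By (\ref{sign}), a level $b>0$ satisfies $b\ge b^*$ exactly when $\Theta_b(f)\le0$ for every $f\in\mathcal D$. This is (\ref{var}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm-yy}.} \ The strong Markov property at the first passage below $-x$ gives $E[e^{-\rho I};I>x]=\tilde\psi(x)\phi_-(\rho)$. Thus $h=h_\rho$, that is,
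$$h(x)=e^{\rho x}-\frac1{\phi_-(\rho)}\int_0^\infty e^{-\rho u}p(x+u)du,\qquad x>0 .$$
Consequently $h'$ is locally absolutely continuous, and almost everywhere
$$h''(x)=\rho^2e^{\rho x}(1-F(x)),\qquad F(x)=\frac1{\rho^2\phi_-(\rho)}\int_{(x,\infty)}e^{-\rho y}p''(dy).$$
The function $F$ is right-continuous and decreases strictly to zero. So $b_h=\inf\{x>0:F(x)\le1\}$.

Since $\tilde Ee^{-\rho X_t}=e^{-\delta t}\to0$, we have $E[e^{-\delta T_w+\rho X_{T_w}};T_w<\infty]=\tilde P(T_w<\infty)=1$. Let $\lambda\in M_b$ be non-negative, and put $m=\int m_y\,\lambda(dy)$. The definitions of $m_y$ and $K$, together with (\ref{J}), give
\begin{align}
\int e^{-\rho y}\lambda(dy)&=\rho^2\phi_-(\rho)\int e^{\rho z}m(dz),\label{l1}\\
\int e^{-\rho y}(K_b\lambda)(dy)&=\rho^2\phi_-(\rho)\int e^{\rho z}F(b+z)\,m(dz).\label{l2}
\end{align}
If $b^*>0$, we may take $b=b^*$ and $\lambda=\lambda_{b^*}$. The left sides then agree, so
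\begin{equation}
\int e^{\rho z}\big(F(b^*+z)-1\big)m(dz)=0. \label{fit}
\end{equation}
It follows that $F(b^*)\ge1$, and hence $b^*\le b_h$. This inequality is trivial if $b^*=0$.

Suppose that there are no upward jumps. Then $m$ is concentrated at zero. Iterating (\ref{l1}) and (\ref{l2}) gives $\int e^{-\rho y}(K_b^n\varepsilon_b)(dy)=e^{-\rho b}F(b)^n$. Thus $\Lambda\ge F$ and $b^*\ge b_h$.

Suppose that there are upward jumps and that $b_h>0$. We may assume $b^*>0$. With positive probability, $\overline X$ jumps after exceeding any given level. The measure $m$ in (\ref{fit}) therefore charges $(0,\infty)$, and $F(b^*)>1\ge F(b_h)$. Hence $b^*<b_h$. The last assertion follows from Theorem \ref{thm-main}. \hfill$\Box$

\medskip
Equation (\ref{fit}) says that $\int h''(b^*+z)m(dz)=0$, with $h''$ taken from the right. The condition $h''(b)=0$ must thus be averaged over an overshoot.

\medskip
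\noindent{\bf Proof of Theorem \ref{thm-asy}.} \ The objects $S$, $I$, $J$, $H_-$ and $\omega_b$ now depend on $\delta$. Since $0<\mu<\infty$, we have $\overline X_t/t\to\mu$ almost surely and in mean, and $ET_w/w\to1/\mu$. In particular, $\delta ES\to\mu$.

The function $J(x)-x$ is non-negative and non-decreasing on $[0,\infty)$. So (\ref{J}) with $\theta=1/x$ gives
$$J(x)-x\le e\,x\Big(\frac1{\phi_-(1/x)}-1\Big).$$
As $I$ is stochastically smaller than the finite variable $-\underline X_\infty$, the right side is $o(x)$ as $x\to\infty$, uniformly in $\delta$. Hence
\begin{equation}
ES\sim J(ES)\sim\mu/\delta . \label{ES}
\end{equation}
For $\delta\ge0$, let $\kappa_\delta(s)=(\int_0^\infty e^{-\delta t}Ee^{-s\overline X_t}dt)^{-1}$. When $\delta>0$ this is the concave function $\delta/\phi_+(s)$. Also $1/\kappa_0(s)=\int_0^\infty se^{-sw}ET_w\,dw$. Therefore
\begin{equation}
0<\kappa_0(s)\le\kappa_\delta(s)\le\delta+s\,\delta ES,\qquad\kappa_0(s)\sim\mu s\quad(s\downarrow0). \label{kappa}
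\end{equation}
Note that $\delta\,\omega_b(ds)=s\kappa_\delta(s)e^{-bs}H_-(ds)$. We shall estimate $\Lambda(b)$ for any $b=b(\delta)$ such that
\begin{equation}
b\to\infty,\qquad\delta b\to0. \label{regime}
\end{equation}

(i) For small $\delta$, the function $\delta-\Psi(-s)$ has exactly one zero $R_\delta$ in $(0,R')$. This zero is simple, and $R_\delta=R+O(\delta)$ decreases to $R$. By Lemma \ref{lem-wh}(iii),
$$\phi_-(-s)=P(I=0)+\int\frac{t}{t-s}H_-(dt)$$
extends holomorphically to $\mathbb C\setminus[0,\infty)$. The product $(\delta-\Psi(-s))\phi_+(s)\phi_-(-s)$ is holomorphic on each half of the set $\{0<\mathrm{Re}\,s<R',\ \mathrm{Im}\,s\ne0\}$. By (\ref{wh}), it has the continuous boundary value $\delta$ on the imaginary half-axes, so it equals $\delta$ throughout. Stieltjes inversion now shows that $H_-$ restricted to $(0,R')$ is a single atom at $R_\delta$, of mass
$$C_\delta=\frac{\kappa_\delta(R_\delta)}{R_\delta|\Psi'(-R_\delta)|}.$$
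By monotone convergence $\kappa_\delta(R_\delta)\to\kappa_0(R)$, so $C_\delta$ has a positive limit. Letting $\delta\downarrow0$ in $|P(I>x)-C_\delta e^{-R_\delta x}|\le e^{-R'x}$ identifies this limit as $C$. Under (\ref{regime}), and using (\ref{kappa}),
$$\delta\,\omega_b(\{R_\delta\})\sim|\Psi'(-R)|R^2C^2e^{-Rb},\qquad\delta\,\omega_b([R',\infty))=O(e^{-R'b}).$$
Then (\ref{bounds}) with $s_0=R$ and (\ref{ES}) give
$$\Lambda(b)\sim\mu|\Psi'(-R)|R^2C^2\delta^{-2}e^{-Rb}.$$
Apply this with $b$ equal to the claimed main term plus or minus a fixed $\epsilon>0$. The result follows from (\ref{sign}).

(ii) Let $\overline\Pi(x)=\int_x^\infty\pi_2(y)dy$. Veraverbeke's theorem for L\'evy processes (see Maulik and Zwart (2006)) gives $\psi(x)\sim\mu^{-1}\int_x^\infty\overline\Pi(y)dy$ for such regularly varying tails. By Karamata's theorem,
\begin{equation}
\psi(x)\sim\frac{x\overline\Pi(x)}{\mu(\alpha-1)}\sim\frac{x^2\pi_2(x)}{\mu\alpha(\alpha-1)}. \label{ver}
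\end{equation}
We claim that $P(I>b)\sim\psi(b)$ under (\ref{regime}). Clearly $P(I>b)\le\psi(b)$. By (\ref{ladder}), $I$ is distributed as a subordinator with L\'evy measure $\nu$ at time $\ee_1$. Considering a single jump larger than $b$ gives $P(I>b)\ge\bar\nu(b)/(1+\bar\nu(b))$. By Lemma \ref{lem-wh}(i),
$$\frac{\bar\nu(b)}{b\overline\Pi(b)}=\int_0^\infty e^{-\delta bu}\,E\frac{\overline\Pi(b+\overline X_{bu})}{\overline\Pi(b)}\,du .$$
By Fatou's lemma, the lower limit is at least $\int_0^\infty(1+\mu u)^{-\alpha}du=1/(\mu(\alpha-1))$. The claim follows from (\ref{ver}).

Let $H^b$ be the image of $H_-/\psi(b)$ under $s\mapsto bs$. Its Laplace transform at $x>0$ is $P(I>bx)/\psi(b)$, which tends to $x^{1-\alpha}$. Let $H^\infty$ be the absolutely continuous measure with transform $x^{1-\alpha}$. By the continuity theorem, $e^{-u/2}H^b(du)$ converges weakly to $e^{-u/2}H^\infty(du)$. Moreover $\int u^2e^{-u}H^\infty(du)=\alpha(\alpha-1)$. From (\ref{kappa}) and (\ref{ver}) we obtain
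$$\delta\,\omega_b((0,\infty))\le\frac{\psi(b)}{b^2}\int(\delta b\,u+\delta ES\,u^2)e^{-u}H^b(du)\sim\pi_2(b),$$
and, for fixed $\epsilon\in(0,1)$,
$$\liminf\frac{\delta\,\omega_b([\epsilon/b,\infty))}{\pi_2(b)}\ge\frac1{\alpha(\alpha-1)}\int_\epsilon^{1/\epsilon}u^2e^{-u}H^\infty(du).$$
Use (\ref{bounds}) with $s_0=\epsilon/b$, and then let $\epsilon\downarrow0$. This gives $\Lambda(b)\sim\mu\pi_2(b)/\delta^2$ under (\ref{regime}).

Finally, fix $\epsilon\in(0,1)$ and define $b_\pm$ by $\pi_2(b_\pm)=(1\pm\epsilon)\delta^2/\mu$. Both levels satisfy (\ref{regime}), because $x^2\pi_2(x)\to0$. By (\ref{sign}), $b_+<b^*<b_-$ for small $\delta$. As $\pi_2$ is decreasing, the result follows. \hfill$\Box$

\section{Examples}

\noindent{\bf Example 5.1.} (One-sided jumps) \ If there are no upward jumps, then $h$ is a multiple of the scale function, and Theorem \ref{thm-yy} returns the barrier of Avram et al.\ (2007). If there are no downward jumps, then $I$ is exponential with some rate $s$. Lemma \ref{lem-sym} and (\ref{J}) give
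$$\Lambda(b)=\frac{se^{-sb}}{\phi_+(s)}\,E(X_{\ee_\delta}-b)^+ .$$
By uniqueness, the resulting level is that of Bayraktar et al.\ (2013). In both cases $K$ has rank one.

\medskip
\noindent{\bf Example 5.2.} (Mixed-exponential jump-diffusion) \ Let $\sigma\ne0$ and
$$\pi_1(x)=\sum_{j=1}^mA_je^{-\eta_jx},\qquad\pi_2(x)=\sum_{j=1}^nB_je^{-\varsigma_jx},$$
with positive coefficients and distinct positive rates in each sum. The rational function $\Psi-\delta$ has positive zeros $r_1,\dots,r_{m+1}$ and negative zeros $-s_1,\dots,-s_{n+1}$. The measures $H_+$ and $H_-$ are carried by the $r_i$ and the $s_k$, with masses
$$a_i^+=\frac{\prod_j(1-r_i/\eta_j)}{\prod_{l\ne i}(1-r_i/r_l)},\qquad a_k^-=\frac{\prod_j(1-s_k/\varsigma_j)}{\prod_{l\ne k}(1-s_k/s_l)};$$
see Kuznetsov et al.\ (2012). By Theorem \ref{thm-cm}, $b^*$ is the smallest $b\ge0$ for which the matrix with entries $(a_i^+a_k^-)^{1/2}c_b(r_i,s_k)$ has no singular value above one. When $m=n=0$, we have $q_\pm=1$ and $D=0$, and (\ref{var}) reduces to (\ref{bm}).

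\medskip
\noindent{\bf Example 5.3.} (A case that can be checked by hand) \ Let $X$ be compound Poisson without drift, with exponential upward jump sizes of rate $\eta$ and exponential downward jump sizes of rate $\varsigma$. Then $\Psi=\delta$ has two roots, $r\in(0,\eta)$ and $-s\in(-\varsigma,0)$. Here $H_+=(1-r/\eta)\varepsilon_r$ and $H_-=(1-s/\varsigma)\varepsilon_s$, and we find
$$b^*=\frac1{r+s}\log^+\Big(\frac{s^2(\varsigma-s)}{r^2(\varsigma+r)}\cdot\frac{\eta-r}{\eta+s}\Big),\qquad b_h=\frac1{r+s}\log^+\frac{s^2(\varsigma-s)}{r^2(\varsigma+r)} .$$
As a check, substituting a combination of $e^{rx}$ and $e^{-sx}$, continued with slope one above $b$, into $\Gamma V_b=\delta V_b$ gives
$$V_b(x)=\frac{(\varsigma+r)e^{rx}-(\varsigma-s)e^{-sx}}{\dfrac{\eta r(\varsigma+r)}{\eta-r}e^{rb}+\dfrac{\eta s(\varsigma-s)}{\eta+s}e^{-sb}},\qquad0\le x\le b,$$
and the denominator is indeed smallest at $b^*$. For instance, take $\eta=2$, $\varsigma=12$, upward and downward jump intensities $0.08$ and $0.13$, and $\delta=0.07$. Then $r=1$ and $s=6$, so
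$$b^*=\tfrac17\log\tfrac{27}{13}\approx0.104,\qquad b_h=\tfrac17\log\tfrac{216}{13}\approx0.401 .$$

\medskip
\noindent{\bf Example 5.4.} (Stable process with drift) \ Let $\pi_i(x)=c_ix^{-1-\alpha}$, with $c_1,c_2>0$ and $1<\alpha<2$. There are no exponential moments, so $h$ is not defined, but Theorems \ref{thm-main} and \ref{thm-cm} apply. If $\mu=EX_1>0$, Theorem \ref{thm-asy} gives
$$b^*\sim(\mu c_2/\delta^2)^{1/(1+\alpha)},\qquad\delta\downarrow0 .$$
Formula (\ref{var}) also covers the variance gamma, CGMY and normal inverse Gaussian processes, whose L\'evy densities are completely monotone on both sides.

\medskip
\noindent{\bf Remark.} \ The kernel $K$ is positive because $p$ is convex, and we derived this from the log-convexity of $\pi_2$. In the spectrally negative case, Loeffen and Renaud (2010) need only the log-convexity of the L\'evy tail. Our argument does not show whether the spectral criterion holds under that weaker condition. \hfill$\Box$

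\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Asmussen, S. and Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. {\it Insurance Math. Econom.} 20, 1--15.

Avram, F., Palmowski, Z. and Pistorius, M. R. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. {\it Ann. Appl. Probab.} 17, 156--180.

Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. {\it Math. Finance} 15, 261--308.

Bayraktar, E., Kyprianou, A. E. and Yamazaki, K. (2013). On optimal dividends in the dual model. {\it ASTIN Bull.} 43, 359--372.

Bertoin, J. (1996). {\it L\'evy Processes}. Cambridge University Press.

Bo, L., Song, R., Tang, D., Wang, Y. and Yang, X. (2012). L\'evy risk model with two-sided jumps and a barrier dividend strategy. {\it Insurance Math. Econom.} 50, 280--291. Erratum: 52 (2013), 124--125.

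Borodin, A. and Okounkov, A. (2000). A Fredholm determinant formula for Toeplitz determinants. {\it Integral Equations Operator Theory} 37, 386--396.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. {\it Trans. XVth Internat. Congress of Actuaries} 2, 433--443.

Donsker, M. D. and Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. {\it Proc. Nat. Acad. Sci. USA} 72, 780--783.

Gerber, H. U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. {\it Mitt. Verein. Schweiz. Versicherungsmath.} 69, 185--227.

Hubalek, F. and Kyprianou, A. E. (2011). Old and new examples of scale functions for spectrally negative L\'evy processes. In {\it Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser. arXiv:0801.0393.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. {\it Uspekhi Mat. Nauk} 3(1), 3--95.

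Kuznetsov, A., Kyprianou, A. E. and Pardo, J. C. (2012). Meromorphic L\'evy processes and their fluctuation identities. {\it Ann. Appl. Probab.} 22, 1101--1135.

Kyprianou, A. E., Rivero, V. and Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. {\it J. Theoret. Probab.} 23, 547--564.

Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. {\it Ann. Appl. Probab.} 18, 1669--1680.

Loeffen, R. L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. {\it Insurance Math. Econom.} 46, 98--108.

Maulik, K. and Zwart, B. (2006). Tail asymptotics for exponential functionals of L\'evy processes. {\it Stochastic Process. Appl.} 116, 156--177.

Newburgh, J. D. (1951). The variation of spectra. {\it Duke Math. J.} 18, 165--176.

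Noba, K. (2021). On the optimality of double barrier strategies for L\'evy processes. {\it Stochastic Process. Appl.} 131, 73--102.

Rogers, L. C. G. (1983). Wiener--Hopf factorization of diffusions and L\'evy processes. {\it Proc. London Math. Soc.} 47, 177--191.

Rogozin, B. A. (1972). The distribution of the first hit for stable and asymptotically stable walks on an interval. {\it Theory Probab. Appl.} 17, 332--338.

Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). {\it Bernstein Functions}, 2nd ed. De Gruyter.

Vigon, V. (2002). Votre L\'evy rampe-t-il? {\it J. London Math. Soc.} 65, 243--256.

Yin, C., Yuen, K. C. and Shen, Y. (2015). Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. {\it The Scientific World Journal}. arXiv:1101.0449.

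Yuen, K. C. and Yin, C. (2011). On optimality of the barrier strategy for a general L\'evy risk process. {\it Math. Comput. Modelling} 53, 1700--1707. arXiv:1101.0447.

\endgroup

\end{document}
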